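# Edge energies for synchronization of driftless nonholonomic agents by smooth static feedback over strongly connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with networks of driftless agents $\dot x_i=g(x_i)u_i$ that have fewer inputs than states and whose input fields are independent and bracket generating. No continuous static feedback stabilizes one such agent at a point. We prove that a smooth, static, time-invariant distributed feedback can nevertheless bring all agents to a common state, with Lyapunov stability, if and only if the directed communication graph is strongly connected. The result holds locally for every agent of this class. It holds globally when one input field is constant in suitable coordinates. In particular, connected undirected networks can be synchronized in this sense, whereas networks with a leader cannot. Convergence is asymptotic, and the local laws depend on the choice of a spanning tree. The proof constructs edge energies in which the displacement of one agent takes the place of time.

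## 1. Introduction

To synchronize a network of agents $\dot x_i=f(x_i)+g(x_i)u_i$, one looks for a feedback that drives the states together, uses only the states of neighbours, and switches off at agreement. The answer depends on both the graph and the agent. For stabilizable linear agents a directed spanning tree suffices [1], and the same is true for some nonlinear classes with a constant input matrix [2]. State-dependent input fields were treated in [3] by means of a Riemannian metric, for networks with a leader. Cellier-Devaux, Astolfi and Andrieu [4] removed the leader by assigning an energy to each edge, and obtained global exponential synchronization over connected undirected graphs. They point to the lack of a general nonlinear theory and raise the question of directed graphs.

The global results of [3,4] require each input field to be both a Killing field and a gradient. Its covariant derivative is then both skew-symmetric and symmetric, hence zero, so any two such fields commute. Moreover, an input shared by all agents contributes nothing to the variation of their Riemannian distances. We study the opposite extreme, in which $f=0$ and controllability rests on the Lie brackets of the input fields. Here a shared motion can reduce disagreement.

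By Brockett's theorem [5], such an agent cannot be stabilized at a point by continuous static feedback, although Coron [6] proved that time-varying feedback succeeds. Most consensus laws for nonholonomic agents are accordingly time-varying [7,8] or discontinuous [9]. Time-invariant laws are known for particular models. Roza, Maggiore and Scardovi [10] bring the positions of unicycles together, but not their headings. Restrepo et al. [11] obtain full consensus of unicycles in polar coordinates, which are singular where positions coincide. The closest work is that of Xie and Ma [12]. They observed that Brockett's condition need not obstruct leaderless consensus, and gave a smooth time-invariant law for agents in chained form. To our knowledge, neither the case of general input fields nor the exact condition on the graph was known.

Our first objective is to treat arbitrary independent bracket-generating input fields, with no normal form and no bound on the length of the brackets. We obtain a local result for all of them, and a global result when one field is constant in suitable coordinates. Our second objective is to determine the admissible graphs. The condition turns out to be strong connectivity, which is strictly stronger than the spanning tree condition of the linear theory. For these agents the leaderless setting of [4] is thus the only one in which continuous static feedback can work.

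In the proof, one agent advances along a line as long as it sees disagreement, and its position serves as a clock for the others. We construct edge energies that decrease at least as fast as this clock advances, so the clock travels a finite distance. Strong connectivity then prevents it from stopping before all agents agree. The construction borrows the loops of Coron's return method [6] and averaging by fast oscillations [13]. The energies are combined through a maximum, as in small-gain theory [14], rather than through the sum used in [4].

## 2. Preliminaries and Problem Statement

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$, with $N\ge2$. We write $\mathcal N_i$ for the set of in-neighbours of $i$, that is, the other agents whose states are available to $i$. Edge weights play no role. The graph is *strongly connected* if any node can be reached from any other by a directed path. Equivalently, no nonempty proper subset $I$ satisfies $\mathcal N_i\subset I$ for all $i\in I$. Smooth means $C^\infty$.

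The agents are
$$
\dot x_i=g(x_i)u_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m, \tag{1}
$$
where $g$ is smooth and has columns $g_1,\dots,g_m$.

**Assumption 1.** At every $x\in\mathbb R^n$, the matrix $g(x)$ has rank $m<n$, and the fields $g_k$ together with their iterated Lie brackets span $\mathbb R^n$.

The next assumption is needed only for the global statement.

**Assumption 2.** After a global change of coordinates and a smooth invertible change of input $u\mapsto T(x)u$, the field $g_1$ is a constant unit vector $b$.

It holds for chained forms, and for unicycles and cars with trailers when angles are taken as real variables. It also holds, in Malcev coordinates, for left-invariant systems on simply connected nilpotent Lie groups.

Write $\mathbf x=(x_1,\dots,x_N)$ and $\Delta=\{x_1=\dots=x_N\}$. The *local data* of agent $i$ are $(x_i,(x_j)_{j\in\mathcal N_i})$. A feedback is *admissible* if each $u_i$ is a continuous function of the local data of agent $i$ and vanishes on $\Delta$. It *synchronizes the network on* an open set $\mathcal U\subset\mathbb R^{Nn}$ if

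- every maximal solution starting in $\mathcal U$ exists for all $t\ge0$ and converges to a point of $\Delta$;
- every point of $\Delta\cap\mathcal U$ is a Lyapunov stable equilibrium.

These notions are invariant under the transformations in Assumption 2.

We use two standard facts. The first is Brockett's condition [5], in the form of [15], which does not require uniqueness of solutions.

**(B)** If $z_0$ is a stable and locally attractive equilibrium of a continuous vector field $X$ on $\mathbb R^d$, then $X$ maps every neighbourhood of $z_0$ onto a neighbourhood of $0$.

**(F)** Let $O\subset\mathbb R^d$ be open, let $\psi$ be a smooth map on $O$, and let $\vartheta:O\to(0,\infty)$ be bounded away from zero on compact sets. There is a smooth $\lambda:\mathbb R^d\to[0,1]$, positive exactly on $O$, such that $\lambda\le\vartheta$ on $O$ and $\lambda\psi$, extended by zero, is smooth and bounded.

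To obtain (F), take a partition of unity $(\chi_\nu)_{\nu\ge1}$ on $O$ with compact supports, and set $\lambda=\sum c_\nu\chi_\nu$. Choose $c_\nu>0$ below the infimum of $\vartheta$ on $\operatorname{supp}\chi_\nu$, and so small that $c_\nu\chi_\nu$ and $c_\nu\chi_\nu\psi$ have $C^\nu$ norm at most $2^{-\nu}$.

## 3. Properties of the edge energies

In this section Assumptions 1 and 2 hold, with $g_1\equiv b$. Put
$$
h(x)=b^\top x,\qquad \Omega=\{(x,y)\in\mathbb R^n\times\mathbb R^n:\ x\ne y\}.
$$
For smooth $w:\Omega\to\mathbb R^m$ and $V:\Omega\to\mathbb R$, define
$$
X_w(x,y)=\big(g(x)w(x,y),\,b\big),\qquad 
\mathcal L_wV=dV\cdot X_w=\partial_xV\,g\,w+\partial_yV\,b .
$$
The field $X_w$ describes an agent $x$ that reacts to an agent $y$ moving at unit speed along $b$. The first lemma makes a function decrease along such a motion by changing its values only slightly.

**Lemma 1.** *Let $\Theta:\Omega\to(0,\infty)$ and $w^0:\Omega\to\mathbb R^m$ be smooth, with $\partial_x\Theta\neq0$ everywhere. Let $O\subset\Omega$ be open, and suppose that $\mathcal L_{w^0}\Theta<-2$ on $\Omega\setminus O$. Then there is a smooth pair $(V,w)$, equal to $(\Theta,w^0)$ near $\Omega\setminus O$, such that*
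$$
|V-\Theta|\le\tfrac12\Theta,\qquad \mathcal L_wV<-2\qquad\text{on }\Omega. \tag{2}
$$

**Proof.** We first prove the following local statement.

*Let $(V,w)$ be smooth, with $\partial_xV\ne0$ on $\Omega$ and $\mathcal L_wV<-2$ on a relatively closed set $C\subset\Omega$. Let $K\subset B$, where $K$ is compact and $B$ is open with compact closure in $\Omega$. For every $\eta>0$ there is a smooth pair $(V',w')$, equal to $(V,w)$ outside a compact subset of $B$, such that $\partial_xV'\ne0$, $|V'-V|\le\eta$, and $\mathcal L_{w'}V'<-2$ on $C\cup K$.*

Choose a compact neighbourhood $K'\subset B$ of $K$, and a compact neighbourhood $C'\subset\Omega$ of $C\cap\overline B$ on which $\mathcal L_wV<-2$. Let $\chi$ be smooth, compactly supported in $B$, and equal to $1$ near $K'$. Set $G_k=\chi\cdot(g_k(x),0)$ and write $z=(x,y)$. For a diffeomorphism $\Psi$ and a field $G$, put $\Psi^*G=(D\Psi)^{-1}\,G\circ\Psi$.

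*Step 1: a small loop.* Given a smooth $1$-periodic $v:\mathbb R\to\mathbb R^m$, define diffeomorphisms $\Psi_\theta$ of $\Omega$ by
$$
\partial_\theta\Psi_\theta=\sum_k v_k(\theta)\,G_k\circ\Psi_\theta,\qquad \Psi_0=\mathrm{id}.
$$
They preserve $y$ and are the identity outside $\operatorname{supp}\chi$. We call $v$ a *loop* if $\Psi_1=\mathrm{id}$, in which case $\Psi_\theta$ is $1$-periodic. Set
$$
d_k(z,\theta)=(dV\cdot\Psi_\theta^*G_k)(z),\qquad S(z)=\int_0^1\sum_kd_k(z,\theta)^2\,d\theta .
$$
We claim that there are loops with $S>0$ on $K'$ for which all the maps $\Psi_\theta^{\pm1}$ are as $C^1$-close to the identity as we wish.

Fix $z\in K'$. Right-nested brackets span the Lie algebra generated by the $G_k$, and $\partial_xV(z)\neq0$. By Assumption 1, there are therefore $\ell\ge0$ and indices such that
$$
dV(z)\cdot[G_{k_1},[\dots,[G_{k_\ell},G_k]\dots]](z)\ne0 . \tag{3}
$$
Let $\phi_k^t$ be the flow of $G_k$, and let $\Psi=\phi_{k_\ell}^{t_\ell}\circ\dots\circ\phi_{k_1}^{t_1}$. The left side of (3) is the derivative $\partial_{t_1}\cdots\partial_{t_\ell}$ of $(dV\cdot\Psi^*G_k)(z)$ at $t=0$. Hence, for some arbitrarily small $t$, the function $dV\cdot\Psi^*G_k$ is nonzero at $z$, and so also near $z$.

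Using smooth bumps for $v$, run these $\ell$ flows in succession and then retrace them. This gives a loop that passes through $\Psi$ and stays close to the identity. Finitely many of the resulting neighbourhoods cover $K'$. Concatenating the corresponding loops proves the claim, because each of them returns to the identity.

Fix such a loop, small enough that for every $\theta$
$$
\begin{gathered}
dV\cdot\Psi_\theta^*X_w<-2\ \text{ on }C',\qquad |V\circ\Psi_\theta^{-1}-V|\le\eta/2,\\
\Psi_\theta^{-1}(K)\subset K',\qquad \Psi_\theta^{-1}(C\cap\overline B)\subset C' .
\end{gathered}\tag{4}
$$

*Step 2: averaging.* For $\Lambda>0$, let
$$
Z_\theta=\Psi_\theta^*X_w-\Lambda\sum_kd_k(\cdot,\theta)\,\Psi_\theta^*G_k,\qquad \rho(z,\theta)=(dV\cdot Z_\theta)(z).
$$
The mean of $\rho$ over one period is
$$
\bar\rho=\int_0^1dV\cdot\Psi_\theta^*X_w\,d\theta-\Lambda S .
$$
By (4) and Step 1, we can fix $\Lambda$ so that $\bar\rho<-2$ on $C'\cup K'$. The function
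$$
Q(z,\theta)=\int_0^\theta\big(\bar\rho(z)-\rho(z,s)\big)\,ds
$$
is $1$-periodic in $\theta$ and vanishes outside $\operatorname{supp}\chi$.

Now substitute $\theta=\omega h(y)$, with $\omega>0$, and define
$$
\Phi(z)=\Psi_\theta(z),\qquad Z(z)=Z_\theta(z),\qquad \widetilde V(z)=V(z)+\omega^{-1}Q(z,\theta).
$$
The map $\Phi$ is a diffeomorphism of $\Omega$ that preserves $y$. The $y$-component of $Z$ is $b$, so the derivative of $\theta$ along $Z$ is $\omega$. It follows that
$$
D\Phi(z)Z(z)=X_w(\Phi(z))+\sum_k\big(\omega v_k(\theta)-\Lambda d_k(z,\theta)\big)\,G_k(\Phi(z)).
$$
Thus $\Phi$ carries $Z$ to a field $X_{w'}$, where $w'$ is smooth and equals $w$ outside $\operatorname{supp}\chi$. Furthermore, uniformly on $\Omega$,
$$
\begin{aligned}
d\widetilde V\cdot Z&=\rho+\partial_\theta Q+\omega^{-1}\partial_zQ\cdot Z=\bar\rho+O(\omega^{-1}),\\
\partial_x\widetilde V&=\partial_xV+O(\omega^{-1}),
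\end{aligned}
$$
and the error terms vanish outside $\operatorname{supp}\chi$. Put $V'=\widetilde V\circ\Phi^{-1}$, so that $\mathcal L_{w'}V'=(d\widetilde V\cdot Z)\circ\Phi^{-1}$. For large $\omega$, (4) gives $|V'-V|\le\eta$ and $\mathcal L_{w'}V'<-2$ on $C\cup K$. Also $\partial_xV'\neq0$, since $\Phi$ restricts to a diffeomorphism of each slice $\{y=\text{const}\}$. This proves the local statement.

*Step 3: globalization.* The set $\{\mathcal L_{w^0}\Theta\ge-2\}$ is closed in $\Omega$ and contained in $O$. Cover it by the interiors of compact sets $K_\nu\subset B_\nu$, $\nu\ge1$, where the open sets $B_\nu$ have compact closure in $O$ and form a locally finite family in $\Omega$. Put
$$
C_0=\Omega\setminus\bigcup_\nu\operatorname{int}K_\nu,\qquad C_\nu=C_{\nu-1}\cup K_\nu .
$$
Starting from $(\Theta,w^0)$, apply the local statement successively with $C_{\nu-1}$, $K_\nu$, $B_\nu$ and $\eta=2^{-\nu-1}\min_{\overline B_\nu}\Theta$. Near any point only finitely many modifications occur. The limit is therefore smooth and has the stated properties. $\square$

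In a network the clock has a variable speed, and most agents see it only through another agent. The next lemma tolerates both defects, uniformly in how far away $x$ is. We call *margin* a function $\mathbb R^n\times(0,1]\to(0,\infty)$ that is bounded away from zero on compact sets. We also use the asymmetric gauge
$$
q(\xi)=2|\xi|-h(\xi),\qquad |\xi|\le q(\xi)\le3|\xi| .
$$

**Lemma 2.** *For every margin $\delta$ there exist a margin $\sigma$, a continuous $V:\mathbb R^{2n}\to[0,\infty)$ that is smooth on $\Omega$, and a smooth bounded $\varphi:\mathbb R^{2n}\to\mathbb R^m$, with $V(x,x)=0$ and $\varphi(x,x)=0$, such that $F(x,y)=g(x)\varphi(x,y)$ has the following properties for all $r\in(0,1]$.*

**(E1)** *One has $|x-y|\le2\exp(h(y))V(x,y)$. If $V(x,y)\le r$, then $|x-y|\le\delta(y,r)$.*

**(E2)** *If $V(x,y)\ge r$, then $|x-y|\ge2\sigma(y,r)$, and*
$$
\partial_xV(x,y)\,F(x,y')+\gamma\,\partial_yV(x,y)\,b\le-\gamma \tag{5}
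$$
*whenever $|y'-y|\le\sigma(y,r)$ and $0\le\gamma\le\sigma(y,r)$.*

**(E3)** *If $x\ne y$ and $h(x)\le h(y)$, then $F(x,y)$ is a positive multiple of $b$.*

**(E4)** *For each $R$ there is $R'$ such that $\nabla q(x)^\top F(x,y)\le0$ whenever $|y|\le R$ and $|x|\ge R'$.*

**Proof.** Let $\kappa$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,\frac12]$ and $\kappa=1$ on $[1,\infty)$. For $k\ge0$, choose a smooth function $\delta_k$ such that
$$
0<\delta_k(y)\le\min\Big\{2^{-k},\ \inf_{2^{-k-1}\le r\le1}\delta(y,r)\Big\}.
$$
Define
$$
\Theta(x,y)=\exp(-h(y))\,q(x-y)+\sum_{k\ge0}2^{2-k}\,\kappa\!\left(\frac{q(x-y)}{\delta_k(y)}\right). \tag{6}
$$
This function is continuous and vanishes exactly when $x=y$. It is smooth on $\Omega$, because locally all but finitely many terms of the series are constant.

Write $c=h(x-y)/|x-y|$. The derivative $\partial_x\Theta$ is a positive multiple of $\nabla q(x-y)^\top\ne0$, and
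$$
\nabla q(x-y)^\top b=2c-1 . \tag{7}
$$
Hence $\partial_x\Theta\,b<0$ where $c<\frac12$. Call $(x,y)$ *far* if $|x-y|\ge4+2\exp(h(y))$. Near a far point the series in (6) is constant, so at such a point
$$
\partial_y\Theta\,b=-\exp(-h(y))\big(q(x-y)+2c-1\big)<-2 . \tag{8}
$$

Let $w^0=(a,0,\dots,0)^\top$, where $a=0$ if $c\ge\frac14$ and
$$
a=\kappa(1-2c)\,\frac{3+(\partial_y\Theta\,b)^2}{-\partial_x\Theta\,b}\qquad\text{if }c<\tfrac12 .
$$
The two definitions agree on their overlap, so $a$ is smooth and nonnegative. We have $\mathcal L_{w^0}\Theta<-2$ where $c\le0$ and, by (8), at all far points. Apply Lemma 1, taking for $O$ the set of points that have $c>0$ and are not far. We obtain a pair $(V,w)$. By (2), $V$ extends continuously by zero to $\{x=y\}$. Set
$$
s=-\partial_xV\,g\,w,\qquad H=\kappa(s)\,g\,w,\qquad \varphi=\lambda\,\kappa(s)\,w,
$$
where $\lambda$ is given by (F) for the map $\kappa(s)w$ on $\Omega$. Thus $F=\lambda H$.

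*Proof of (E1).* The first claim follows from $V\ge\Theta/2$. For the second, choose $k$ with $2^{-k-1}<r\le2^{-k}$. If $|x-y|>\delta(y,r)$, then $q(x-y)\ge\delta_k(y)$, and so $V\ge2^{1-k}>r$.

*Proof of (E3).* Where $c\le0$ we have $s\ge3$, and hence $F=\lambda ab$ with $\lambda a>0$.

*Proof of (E4).* Let $|y|,|y'|\le R$, and let $|x|$ be large in terms of $R$. Then $(x,y')$ is far. So $F(x,y')$ is a nonnegative multiple of $b$, and it vanishes unless $c(x,y')<\frac14$. In the latter case $c(x,y)<\frac12$. By (7),
$$
\nabla q(x-y)^\top F(x,y')\le0 . \tag{9}
$$
The choice $y=0$ gives (E4).

*Proof of (E2).* Fix an integer $k\geq1$ and let $A_k=\{|y|\le k,\ V\ge1/k\}$. By continuity of $V$, the distance $|x-y|$ has a positive lower bound on $A_k$. If $|x|$ exceeds some $R_k$, then $V=\Theta$ near $(x,y)$, and (8) and (9) give (5) for all $\gamma\ge0$ and all $|y'-y|\le1$.

The remaining set $A_k\cap\{|x|\le R_k\}$ is compact in $\Omega$. By (2),
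$$
\partial_xV\,H+\partial_yV\,b=\mathcal L_wV+(1-\kappa(s))s<-1 .
$$
There is thus $\lambda_0>0$ such that, uniformly on this compact set and for $y'$ close enough to $y$,
$$
\begin{gathered}
\partial_xV(x,y)H(x,y')+\partial_yV(x,y)b\le-1,\\
\lambda(x,y')\ge\lambda_0,\qquad \partial_xV(x,y)H(x,y')\le0 .
\end{gathered}
$$
To justify the last inequality, note that $H(x,y')\neq0$ forces $s(x,y')>\frac12$. For $y'$ close to $y$, the number $\partial_xV(x,y)g(x)w(x,y')$ differs from $-s(x,y')$ by less than $\frac12$, so it is negative.

For $0\le\gamma\le\lambda_0$, the left side of (5) is now at most
$$
\gamma\big(\partial_xV(x,y)H(x,y')+\partial_yV(x,y)b\big)\le-\gamma .
$$
Hence both conclusions of (E2) hold on $A_k$ with a constant $\epsilon_k>0$ in place of $\sigma$. Define $\sigma(y,r)=\epsilon_k$, where $k$ is the least integer not smaller than $\max\{|y|,1/r\}$. This is a margin. $\square$

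## 4. Main Result

**Theorem 1.** *Consider $N\ge2$ agents (1) satisfying Assumption 1, and let $\bar{\mathbf x}\in\Delta$. The following statements are equivalent.*

1. *The graph $\mathcal G$ is strongly connected.*
2. *Some smooth admissible feedback synchronizes the network on a neighbourhood of $\bar{\mathbf x}$.*
3. *Some continuous admissible feedback synchronizes the network on a neighbourhood of $\bar{\mathbf x}$.*

*If Assumption 2 also holds, they are equivalent to:*

4. *Some smooth admissible feedback synchronizes the network on the whole of $\mathbb R^{Nn}$.*

**Proof.** The implications $4\Rightarrow2\Rightarrow3$ are immediate. Write $\bar{\mathbf x}=(\bar x,\dots,\bar x)$.

**Proof of $3\Rightarrow1$.** Suppose that a nonempty proper subset $I$ contains the in-neighbours of all its members. Place the agents of $I$ at $\bar x$. Their inputs are then zero whatever the other agents do. Every solution of the remaining subsystem, completed by these constant states, is thus a solution of the network. By statement 3, the subsystem has a stable and locally attractive equilibrium at $(\bar x)_{j\notin I}$.

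Choose $\xi\notin\operatorname{Im}g(\bar x)$. The matrix $[\,g(x)\ \ \xi\,]$ has rank $m+1$ near $\bar x$. So no agent near $\bar x$ can have a nonzero multiple of $\xi$ as its velocity. This contradicts (B).

**Proof of $1\Rightarrow4$ under Assumption 2.**

*Step 1: the energies.* Number the agents so that each $j\ge2$ has an in-neighbour $p(j)<j$, called its parent. For $j=N,N-1,\dots,2$ in this order, apply Lemma 2 with the margin
$$
\min\{1,\sigma_{j+1},\dots,\sigma_N\},
$$
and call the resulting objects $\sigma_j,V_j,\varphi_j,F_j$. Define
$$
W_1=0,\qquad W_j=V_j(x_j,x_1),\qquad U=\max_jW_j,\qquad r=\min\{1,U\}.
$$
The function $U$ is continuous and vanishes exactly on $\Delta$. By (E1),
$$
|x_j-x_1|\le2\exp(h(x_1))\,U\qquad\text{for all }j. \tag{10}
$$
At a state outside $\Delta$, call an agent $j\ge2$ *dominant* if $W_j\ge r\ge W_{p(j)}$. For a dominant agent, (E1) for its parent and (E2) for the agent itself give
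$$
|x_{p(j)}-x_1|\le\min\{1,\sigma_j(x_1,r)\},\qquad |x_j-x_{p(j)}|\ge\sigma_j(x_1,r). \tag{11}
$$
The first inequality is trivial when $p(j)=1$.

*Step 2: the feedback.* With $e_1=(1,0,\dots,0)^\top\in\mathbb R^m$, we take
$$
u_1=\gamma_1e_1,\qquad u_j=\varphi_j(x_j,x_{p(j)})+\gamma_je_1\quad(j\ge2). \tag{12}
$$
Each $\gamma_i$ is a smooth function of the local data of agent $i$, with values in $[0,1]$, chosen as follows.

Consider the open set of local data of agent 1 whose entries are not all equal. If these data range over a compact subset of it, then $r\ge\min\{1,\max_{l\in\mathcal N_1}W_l\}$ is bounded away from zero, wherever the other agents are. By (F), we can choose $\gamma_1$ positive exactly on this open set and such that
$$
\gamma_1\le\min_{j\ge2}\sigma_j(x_1,r)\qquad\text{at every }\mathbf x\notin\Delta. \tag{13}
$$

For $j\ge2$, let $D_j$ be the set of local data of agent $j$ that come from states at which $j$ is dominant. By (F), choose $\gamma_j$ vanishing exactly on the union of three closed sets: the closure $\overline{D_j}$, the set where $|x_j-x_{p(j)}|\ge1$, and the set where all entries of the local data are equal. We claim that
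$$
x_j=x_{p(j)}\ \text{ and }\ \gamma_j=0\quad\Longrightarrow\quad x_l=x_j\ \text{ for all }l\in\mathcal N_j. \tag{14}
$$
Only points of $\overline{D_j}$ need to be checked. Take a sequence of states at which $j$ is dominant and whose local data converge, with $x_j-x_{p(j)}\to0$. By (11), $x_1$ is bounded and $\sigma_j(x_1,r)\to0$. Since $\sigma_j$ is a margin, $r\to0$. Hence $U\to0$, and (10) proves (14).

The feedback (12) is smooth and admissible. The closed loop is
$$
\dot x_1=\gamma_1b,\qquad \dot x_j=F_j(x_j,x_{p(j)})+\gamma_jb .
$$
A dominant agent has $\gamma_j=0$. Therefore (11), (13) and (E2) give
$$
\dot W_j\le-\gamma_1\qquad\text{whenever }j\text{ is dominant}. \tag{15}
$$
The set $\Delta$ consists of equilibria, so from now on we consider a solution that stays outside $\Delta$.

*Step 3: boundedness.* Suppose that $x_{p(j)}$ is bounded on some time interval starting at $0$. When $|x_j|$ is large, $\gamma_j=0$, and (E4) shows that $q(x_j)$ does not increase. So $x_j$ is bounded on that interval. By induction, the whole state is bounded as long as $x_1$ is. Since $\gamma_1\le1$, solutions exist for all $t\ge0$.

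*Step 4: the clock travels a finite distance.* Suppose that $W_{p(j)}\le1$ on $[T,\infty)$. On this interval, agent $j$ is dominant whenever $W_j\ge1$. By (15), the inequality $W_j\le1$ persists once it holds. If $\int_0^\infty\gamma_1\,dt=\infty$, it must also hold at some time. By induction on $j$ we draw two conclusions:

- if $U(T)\le1$, then $U\le1$ on $[T,\infty)$;
- if $\int_0^\infty\gamma_1\,dt=\infty$, then $U(T)\le1$ for some $T$.

When $U\le1$, every agent that attains the maximum in $U$ is dominant. By (15), the upper right Dini derivative of $U$ is then at most $-\gamma_1$. Consequently
$$
U(T)\le1\quad\Longrightarrow\quad U(t)+\int_T^t\gamma_1\,ds\le U(T)\quad\text{for all }t\ge T. \tag{16}
$$
Together with the second conclusion, this rules out $\int_0^\infty\gamma_1\,dt=\infty$. Hence $x_1(t)$ converges to a point $x_\infty$, and the solution is bounded by Step 3.

*Step 5: convergence.* The $\omega$-limit set $L$ of the solution is nonempty, compact, and invariant in both time directions. On $L$ we have $x_1=x_\infty$.

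We first show that
$$
h(x_j)\ge h(x_\infty)\qquad\text{on }L,\text{ for every }j. \tag{17}
$$
Minimize $h(x_j)$ over all $\mathbf x\in L$ and all $j$, and take a minimizer with the smallest index $j$. If $j\ge2$, then $h(x_j)<h(x_{p(j)})$ at this point. By (E3), $h(x_j)$ has a positive time derivative there. It was therefore smaller slightly earlier, which contradicts the invariance of $L$. So $j=1$, which is (17).

Let $I$ be the set of agents $i$ such that $x_i=x_\infty$ everywhere on $L$. It contains 1, and each of its members has zero velocity on $L$. For $i=1$ this means that $\gamma_1=0$, so $\mathcal N_1\subset I$. For $i\in I$ with $i\ge2$, we have on $L$
$$
F_i(x_i,x_{p(i)})+\gamma_ib=0,\qquad h(x_i)\le h(x_{p(i)}),
$$
where the inequality comes from (17). Property (E3) forces $x_i=x_{p(i)}$ and $\gamma_i=0$. Then (14) gives $\mathcal N_i\subset I$. By strong connectivity, $I$ contains every agent. Thus $\mathbf x(t)\to(x_\infty,\dots,x_\infty)$.

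*Step 6: stability.* If $U(0)\le1$, then (16) and (10) give, for all $t\ge0$,
$$
\begin{aligned}
|x_1(t)-x_1(0)|&\le U(0),\\
|x_j(t)-x_1(t)|&\le2\exp\big(h(x_1(0))+1\big)\,U(0).
\end{aligned}
$$
Since $U$ is continuous and zero on $\Delta$, every point of $\Delta$ is stable. This proves statement 4.

**Proof of $1\Rightarrow2$.** Since $g_1(\bar x)\ne0$, a neighbourhood of $\bar x$ has coordinates in $(-1,1)^n$ in which $g_1$ is a positive multiple of the first coordinate field. Apply $s\mapsto\tan(\pi s/2)$ to each coordinate and rescale the first input. The result is an agent on $\mathbb R^n$ that satisfies Assumptions 1 and 2.

The implication $1\Rightarrow4$ now provides a synchronizing feedback in this chart. Multiply $u_i$ by $\prod_{l\in\mathcal N_i\cup\{i\}}\chi(x_l)$, where $\chi$ is smooth, compactly supported in the chart, and equal to $1$ near $\bar x$. This gives a smooth admissible feedback on $\mathbb R^{Nn}$. By stability, the cut-off does not affect solutions that start close to $\bar{\mathbf x}$. $\square$

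**Remark.** The bracket condition is close to necessary. Suppose that it fails on an open set. On a smaller open set the Lie algebra has constant rank less than $n$. By Frobenius' theorem, there is a chart in which one coordinate is conserved under every input. Stability keeps nearby agents in this chart, so they cannot converge to a common point if that coordinate differs. Statement 4 therefore forces the bracket condition on an open dense set.

**Remark.** The exponential estimate obtained in [4],
$$
\sum_{i,j}|x_i(t)-x_j(t)|\le k\exp(-\mu t)\sum_{i,j}|x_i(0)-x_j(0)|,
$$
cannot hold here for a locally Lipschitz admissible feedback. Choose a row vector $\pi$ and a vector $\xi$ with $\pi g(\bar x)=0$ and $\pi\xi=1$. Start agent 2 at $\bar x+\epsilon\xi$ and the others at $\bar x$. The estimate would give $\int_0^\infty|u_i|\,dt=O(\epsilon)$ and $|x_i-\bar x|=O(\epsilon)$. Then $\pi(x_2-x_1)=\epsilon+O(\epsilon^2)$ for all time, a contradiction. This is consistent with the necessary conditions for exponential synchronization in [16].

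**Remark.** The inputs (12) are bounded, and multiplying them all by a constant $\beta>0$ only rescales time. Any such gain therefore works. Also, the proof of $1\Rightarrow4$ applies Lemma 2 to each agent separately. It remains valid for different agents that satisfy Assumption 1 and share the constant field $b$. Applied to translated states $x_i-o_i$, with constant offsets $o_i$, it gives global convergence to any prescribed formation, up to a common translation.

## 5. Illustration

The general construction is not explicit, but its mechanism can be seen on two nonholonomic integrators that observe each other:
$$
\dot x_{i,1}=u_{i,1},\qquad \dot x_{i,2}=u_{i,2},\qquad \dot x_{i,3}=x_{i,2}\,u_{i,1},\qquad i=1,2.
$$
Put
$$
\xi=x_{2,1}-x_{1,1},\qquad \eta=x_{2,2}-x_{1,2},\qquad \zeta=x_{2,3}-x_{1,3}-x_{1,2}\,\xi,
$$
and take the polynomial feedback
$$
u_1=(\xi+\eta^4,\ 0),\qquad u_2=(\eta^4,\ -\eta^3-\zeta).
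$$
Then
$$
\dot\xi=-\xi,\qquad \dot\eta=-\eta^3-\zeta,\qquad \dot\zeta=\eta^5 .
$$
The shared speed $\eta^4$ is what acts on the unactuated error $\zeta$.

The function $\eta^6/6+\zeta^2/2$ has derivative $-\eta^8$, so the errors are globally asymptotically stable by LaSalle's principle. The $(\eta,\zeta)$ system is homogeneous of degree 2 for the weights $(1,3)$, and hence has a homogeneous Lyapunov function [17]. For $\nu=|\eta|+|\zeta|^{1/3}$, this yields
$$
\nu(t)\le C\big(\nu(0)^{-2}+t\big)^{-1/2},\qquad \int_0^\infty\eta^4\,dt\le C^4\nu(0)^2 .
$$
Agent 1 thus travels a finite distance, which is small for initial states near a given point of $\Delta$. The pair is globally synchronized. If agent 1 stops observing agent 2, Theorem 1 shows that no admissible feedback achieves this, even locally.

For an agent outside the chained class, take on $\mathbb R^5$, with coordinates $s_1,\dots,s_5$,
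$$
g_1=\partial_1,\qquad g_2=\partial_2+s_1\partial_3+\tfrac12s_1^2\,\partial_4+s_1s_2\,\partial_5 .
$$
Here $g_3=[g_1,g_2]=\partial_3+s_1\partial_4+s_2\partial_5$, $[g_1,g_3]=\partial_4$ and $[g_2,g_3]=\partial_5$. The growth vector is $(2,3,5)$, so the agent is not equivalent to a chained form, even locally. Assumptions 1 and 2 hold. By Theorem 1, a directed ring of any number of these agents can be globally synchronized by smooth static feedback. After the removal of any one edge the graph still has a spanning tree, but local synchronization by continuous static feedback becomes impossible.

## 6. Conclusion

For underactuated driftless agents with independent, bracket-generating input fields, strong connectivity is necessary and sufficient for local synchronization by smooth static distributed feedback. When one input field can be made constant, the same condition characterizes global synchronization. The energies used in the proof decrease in proportion to the distance travelled by one agent, and this replaces the external time dependence that a single agent would need.

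Three questions remain open. We do not know whether Assumption 2 can be removed from the global statement. We do not know whether all agents can use one and the same law, as they do in [4], instead of laws built on a spanning tree. Finally, agents that have both a drift and noncommuting input fields are covered neither by [4] nor by Theorem 1.
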